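# The Price of Cross-Sampling in Representational Transfer for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In representational transfer, an agent pre-trains on simulators of $K$ low-rank source MDPs. It then plays $T$ episodes in a target MDP that lies in their point-wise linear span. We determine how many source queries this takes. Up to logarithms and polynomial factors in the rank and horizon, the minimax budget for target regret $\varepsilon T$ is

$$
N(\varepsilon)=\frac{\bar\alpha^2}{\varepsilon^2}\Big[A\bar\alpha\,\big(\log|\Phi|+K\big)+K\log|\Upsilon|\cdot\min\Big\{\frac1\lambda,\;A\bar\alpha K\Big\}\Big].
$$

Here $A$ is the number of actions, $\bar\alpha$ measures the span coefficients, $\Phi$ and $\Upsilon$ are the feature and emission classes, and $\lambda\ge0$ is the feature coverage of the sources. The formula holds for regret levels between about $\sqrt T$ and about $\sqrt{AT\log|\Phi|}$. The lower bound uses rank two and horizon three, and applies to every learner. The best previous lower bound was $\Omega(\alpha^2)$. Our result shows that the cubic dependence on the coefficients is real and that model-free pre-training is impossible. It also shows that, without coverage, each of the $K^2$ cross-sampled pairs of tasks costs as much as learning an emission model.

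## 1 Introduction

Pre-training is useful in reinforcement learning (RL) when simulated experience can stand in for real experience. Agarwal et al. (2023) proved that this happens in low-rank MDPs whenever the target's transitions are a state-dependent linear combination of the sources' transitions. Their algorithm, RepTransfer, rests on *cross-sampling*: for every pair of sources, it feeds states generated by one into the simulator of the other. This paper concerns the cost of that procedure.

> *How many source queries does it take to learn a representation that transfers?*

Given $\lambda$-exploratory source policies, their analysis yields regret $\tilde O(\bar\alpha\sqrt T+\varepsilon T)$ from a total of

$$
\lambda^{-1}A\,\alpha_{\max}^3K^3\big(\log|\Phi|+K\log|\Upsilon|\big)/\varepsilon^2 \tag{1}
$$

queries, where $\alpha_{\max}\le\bar\alpha\le K\alpha_{\max}$. They ask for lower bounds that match the dependence on the coefficients.

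Several parts of (1) look as if they might be artifacts. Estimation errors are amplified only linearly by $\alpha$, which suggests a cost of $\alpha^2$. A single low-rank MDP can be learned with no emission class at all. And $K$ models should not obviously need $K^2$ datasets. Our **main contributions** settle each of these points.

- **Task relatedness.** Every learner needs $\tilde\Omega(A\bar\alpha^3\log|\Phi|/\varepsilon^2)$ queries. In terms of $\alpha_{\max}$, the entire factor $A\alpha_{\max}^3K^3\log|\Phi|$ in (1) is necessary, up to a logarithm.
- **The emission class.** The budget must grow linearly in $\log|\Upsilon|$, even with a known reward and constant coverage. No guarantee can depend on $\Phi$ alone.
- **Cross-sampling and coverage.** The emission cost is of order $K\bar\alpha^2\log|\Upsilon|/(\lambda\varepsilon^2)$ until $\lambda$ falls to $1/(A\bar\alpha K)$. Below that it is $K^2A\bar\alpha^3\log|\Upsilon|/\varepsilon^2$. Pre-training can therefore be $K$ times as expensive as solving all the sources from scratch.
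- **A matching algorithm.** An adaptive form of cross-sampling attains $N(\varepsilon)$, so the lower bound has the right dependence on all of these parameters at once.

### 1.1 Related Work

| | Type | Source queries |
|---|---|---|
| Agarwal et al. (2023) | upper | (1) |
| Sam et al. (2024), finite state space | upper | $\alpha^2K^2\lvert\mathcal S\rvert A/\varepsilon^2$ at $\varepsilon=T^{-1/2}$ |
| Sam et al. (2024) | lower | $\alpha^2$ |
| Theorem 1 | lower | $N(\varepsilon)$ |
| Theorem 2 | upper | $N(\varepsilon)$ |

*Table 1: Source budgets, omitting logarithms, rank and horizon. The upper bound of Sam et al. uses their own version of the coefficient $\alpha$.*

**Transfer in low-rank MDPs.** The closest lower bound is due to Sam et al. (2024, Appendix G). They give two instances that need different representations and take $\Omega(\alpha^2)$ source samples to tell apart. They also attain $\alpha^2$ at the price of a factor $|\mathcal S|$. Our result is consistent with theirs, because our state space grows with $\bar\alpha$. It shows that the exponent becomes three once the bound must be independent of the number of states. Cheng et al. (2022) treat constant coefficients, and Bose et al. (2024) treat the point-wise span with offline data. Both give upper bounds.

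**Single-task learning.** Huang and Cheng (2026) show that finding an $\varepsilon$-optimal policy with a model class $\Theta$ takes $\tilde\Theta(A\log|\Theta|/\varepsilon^2)$ episodes, and they determine the rank and horizon factors as well. Modi et al. (2024) and Mhammedi et al. (2023) need only the class $\Phi$. Theorem 1 shows that these model-free guarantees have no analogue for transfer under the point-wise span.

**Lower-bound techniques.** Our target task is a contextual bandit of the kind used by Agarwal et al. (2012). Hiding a few relevant points among many is a standard obstruction in active learning (Hanneke and Yang, 2015). We also use the second-moment method for mixtures (Ingster and Suslina, 2003). Noisy parities have been used for computational hardness in RL (Golowich et al., 2024). Our use of them is purely statistical.

**Algorithmic techniques.** The algorithm draws on core sets for planning with resets (Yin et al., 2022), barycentric spanners (Awerbuch and Kleinberg, 2008), and boosting for collaborative learning (Blum et al., 2017; Chen et al., 2018; Nguyen and Zakynthinou, 2018). Label noise can destroy fast rates in collaborative learning (Hanashiro et al., 2026). We retain them by repeating queries according to Levin's work-investment strategy (see Goldreich, 2017). Deployment uses LSVI-UCB (Jin et al., 2020) with the uncertainty weights of He et al. (2022) and Ye et al. (2023). We claim no novelty for that step.

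## 2 Preliminaries

We use the setting of Agarwal et al. (2023). All tasks share a finite but arbitrarily large state space $\mathcal S$, actions $[A]$, steps $h=0,\dots,H-1$, and a known initial distribution $d_0$. The target rewards $r_h\in[0,1]$ are known. We write $x=(s,a)$ for a state-action pair.

**Assumption 1 (Shared, realizable representation).** Each task $k\in[K]\cup\{\mathrm{tar}\}$ has transitions $P_{k;h}(s'\mid x)=\phi^\star_h(x)^\top\mu^\star_{k;h}(s')$, with embeddings in $\mathbb R^d$. The learner knows finite classes $\Phi_h\ni\phi_h^\star$ and, for $k\in[K]$, $\Upsilon_{k;h}\ni\mu^\star_{k;h}$. All embeddings satisfy $\|\phi(x)\|_2\le1$ and $\|\sum_s g(s)\mu(s)\|_2\le\sqrt d$ for every $g:\mathcal S\to[0,1]$.

We let $|\Phi|,|\Upsilon|\ge2$ be upper bounds on the sizes of these classes.

**Assumption 2 (Point-wise linear span).** There are unknown functions $\alpha_{k;h}:\mathcal S\to\mathbb R$ and a known $\bar\alpha\ge1$ such that, for every $h$,

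$$
\mu^\star_{\mathrm{tar};h}(s')=\sum_{k=1}^K\alpha_{k;h}(s')\mu^\star_{k;h}(s'),\qquad \sum_{k=1}^K\|\alpha_{k;h}\|_\infty\le\bar\alpha .
$$

We write $\alpha_{\max}=\max_{k,h}\|\alpha_{k;h}\|_\infty$.

**Assumption 3 (Feature coverage).** The learner is given $\lambda\ge0$ and policies $\pi_1,\dots,\pi_K$ with $\mathbb E_{\pi_k,P_k}[\phi_h^\star\phi_h^{\star\top}]\succeq\lambda I$ for all $k$ and $h$.

Assumption 3 is vacuous when $\lambda=0$. When $\lambda>0$, it implies the reachability assumption of Agarwal et al. with $\psi=\lambda$.

A *learner with budget $n$* first makes at most $n$ adaptive queries $(k,h,x)$. Each returns an independent sample from $P_{k;h}(\cdot\mid x)$. The learner then loses access to the sources and plays adaptively chosen policies $\pi^1,\dots,\pi^T$ in the target, incurring

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^\star_{\rm tar}-V^{\pi^t}_{\rm tar}\big).
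$$

It may keep all of its data and need not commit to a representation.

## 3 Lower Bound with Generative Access to Source Tasks

### 3.1 The Construction

Fix integers $K,A\ge2$ and $m,L\ge1$, and reals $\bar\alpha\ge3$, $\lambda\in[0,1/8]$ and $\varepsilon\in(0,1/2]$. Put

$$
J=\lfloor K/2\rfloor,\qquad B=\lfloor\bar\alpha/2\rfloor,\qquad \gamma=3\varepsilon/\bar\alpha .
$$

**States.** We take $H=3$ and $d=2$. There is an initial state, a *beacon* $s_\circ$, a set of *contexts* $[J]\times[m]\times[B]$, and a set of *outcomes* $(y,w)\in\{0,1\}^L\times\{\pm1\}$. The only reward is $(1+w)/2$, received at an outcome at step 2. Let $U$ be the uniform distribution on outcomes, and let $\chi_\sigma(y)=(-1)^{\langle\sigma,y\rangle}$.

**Hidden parameters.** An instance is specified by

$$
j^\star\in[J],\quad k^\star\in\{J+1,\dots,2J\},\quad \mathbf z\in[B]^m,\quad \mathbf a\in[A]^m,\quad \sigma\in\{0,1\}^L\setminus\{0\}.
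$$

We call $s^{(i)}=(j^\star,i,z_i)$ the $i$-th *marked context* and $(s^{(i)},a_i)$ the $i$-th *marked pair*.

**Features.** Let $\phi^\star_h=(1-b_h,\,b_h)$. At steps 0 and 2, set $b_h(s,a)=\mathbf 1\{a=1\}$. At step 1, set $b_1=1$ on marked pairs, $b_1(s_\circ,1)=\sqrt{8\lambda}$, and $b_1=0$ elsewhere.

**Transitions.** Each $\mu^\star_{k;h}$ is a pair of probability distributions.

- *Step 0.* The two distributions coincide. Source $j\le J$ moves to $s_\circ$ with probability $1/2$, and otherwise to a uniform context in $\{j\}\times[m]\times[B]$. The other sources move to $s_\circ$. The target moves to a uniform marked context.
- *Step 1.* Every source other than $k^\star$ has $\mu^\star_{k;1}=(U,U)$, while
$$
\mu^\star_{k^\star;1}=\big(U,\;(1+\gamma\chi_\sigma(y))\,U\big),\qquad \mu^\star_{\mathrm{tar};1}=\big(U,\;(1+\varepsilon w)\,U\big).
$$
- *Step 2.* All tasks move to the initial state.

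The classes consist of the embeddings that occur in this family. Thus Assumption 1 holds with $|\Phi|=K(A\bar\alpha)^m$ and $|\Upsilon|=2^L$.

**Checking the span.** At step 0, take $\alpha_{j^\star;0}=2B\le\bar\alpha$ on the marked contexts. At step 2, take $\alpha_{1;2}=1$. At step 1, take

$$
\alpha_{k^\star;1}(y,w)=\tfrac{\bar\alpha}{3}\,w\,\chi_\sigma(y),\qquad \alpha_{1;1}(y,w)=1-\alpha_{k^\star;1}(y,w). \tag{2}
$$

All other coefficients are zero. At step 1 the combination has first component $U$ and second component $(1+\frac{\bar\alpha}{3}\gamma w)U=(1+\varepsilon w)U$. The sup norms add up to $2\bar\alpha/3+1\le\bar\alpha$.

**Checking coverage.** Let every $\pi_k$ play actions 1 and 2 with equal probability. The feature covariance is $I/2$ at steps 0 and 2. At step 1 it dominates $\frac14(e_1e_1^\top+vv^\top)$, where $v=(1-\sqrt{8\lambda},\sqrt{8\lambda})$. The matrix in parentheses has determinant $8\lambda$ and trace at most 2. Its least eigenvalue is therefore at least $4\lambda$, which gives Assumption 3.

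### 3.2 Main Result

**Theorem 1 (Lower bound).** *There is a universal $c_0>0$ with the following property. Suppose $\varepsilon\le\frac1{16}\sqrt{mA/T}$ and*

$$
n\le c_0\,\frac{\bar\alpha^2}{\varepsilon^2}\Big[A\bar\alpha(m+K)+KL\min\Big\{\frac1\lambda,A\bar\alpha K\Big\}\Big]. \tag{3}
$$

*Then every learner with budget $n$ has $\mathbb E[\mathrm{Regret}(T)]\ge\varepsilon T/8$ on some instance of the family.*

The right side of (3) is at least a constant times $N(\varepsilon)/\log(A\bar\alpha)$.

**Corollary 1.** *Let $\lambda=1/8$ and $\varepsilon\le\min\{\frac12,\frac1{16}\sqrt{mA/T}\}$. In each of the following situations, the worst-case expected regret is at least $\varepsilon T/8$.*

1. *(Tightness of (1).) The coefficients are bounded by a given $\alpha_{\max}\ge9/K$, the feature class has size at most $(AK\alpha_{\max})^m$, and $n\le (c_0/27)\,A\alpha_{\max}^3K^3m/\varepsilon^2$.*
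2. *(No model-free transfer.) The budget is any finite function of $d,H,A,K,\bar\alpha,\lambda,|\Phi|,T$ and $\varepsilon$.*
3. *(Online access.) The learner may play arbitrarily many ordinary episodes in each source, but makes no other queries.*

Part 3 complements the online lower bound of Agarwal et al. (2023). Theirs holds for Block MDPs with common latent dynamics, but only against policies that act through a frozen feature map. Ours uses low-rank instances and allows any deployment algorithm.

### 3.3 Proof Sketch

The coefficients play three roles. At step 0 they select one context out of $B$, which hides the relevant states and costs a factor $\bar\alpha$. At step 1 they amplify a bias $\gamma$ into $\varepsilon$, which costs $\bar\alpha^2$. Finally, (2) turns a secret parity into the reward bit. In the sources the reward bit is pure noise, so the learner cannot recognize a marked pair without detecting the parity.

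There are two places to look for the parity. At the beacon its bias is only $\gamma\sqrt{8\lambda}$, and there are $J$ simulators to try. At a marked pair its bias is $\gamma$, but there are $J^2AB$ combinations of two tasks, a position and an action to try. This is the origin of the minimum in (3).

To make this precise, define

$$
Z_i=\frac1T\sum_{t=1}^T\pi^t_1(a_i\mid s^{(i)}),\qquad Z=\frac1m\sum_{i=1}^mZ_i .
$$

A wrong action at a marked context loses $\varepsilon/2$, so

$$
\mathrm{Regret}(T)=\tfrac{\varepsilon T}{2}(1-Z). \tag{4}
$$

Draw the hidden parameters uniformly and independently, and assume $\varepsilon^2T\le mA/256$. Appendix A proves the following three lemmas.

**Lemma 1 (Finding the marked pairs).** *If $n\le mAB/(4096\gamma^2)$, then $\mathbb E[Z\mid j^\star,k^\star,\sigma]\le5/8$.*

**Lemma 2 (Finding the source of the contexts).** *If $n\le JAB/(32\gamma^2)$, then $\mathbb EZ\le3/4$.*

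**Lemma 3 (Finding the parity).** *If $n\le\frac{\ln2}{4096}\,\frac{JL}{\gamma^2}\min\{\frac1{8\lambda},JAB\}$, then $\mathbb EZ\le3/4$.*

Since $J\ge K/3$ and $B\ge\bar\alpha/4$, condition (3) with a small enough $c_0$ implies the hypothesis of at least one lemma. Theorem 1 then follows from (4).

## 4 A Matching Upper Bound

### 4.1 The Algorithm

Fix $\varepsilon,\delta\in(0,1)$ and a large universal constant $C_0$. In this section and in Appendices B and C, set

$$
\gamma=\frac\varepsilon{\bar\alpha},\qquad \eta=\frac{\gamma^2}{A\bar\alpha},\qquad \iota=\Big\lceil C_0\log\frac{2dHKA\bar\alpha T}{\varepsilon\delta}\Big\rceil,\qquad D=d\iota .
$$

We write $X\lesssim Y$ when $X\le\mathrm{poly}(d,H,\iota)\,Y$ for a universal polynomial.

At each step, the algorithm finds a small set $C$ of *anchor* pairs and coefficients $t_c(x)\in[-1,1]$ such that $P_k(\cdot\mid x)\approx\sum_{c\in C}t_c(x)P_k(\cdot\mid c)$ in all sources at once. By Assumption 2, such a relation passes to the target. We fix a step $h$ and often omit it.

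**Probes.** A *probe* is a pair $f=(k,g)$ with $k\in[K]$ and $g:\mathcal S\to[-1,1]$. Its value at $x$ is

$$
G_f(x)=\mathbb E_{s'\sim P_k(\cdot\mid x)}\,g(s')=\phi^\star(x)^\top\theta_f,\qquad\text{where }\|\theta_f\|_2\le2\sqrt d .
$$

For a set $F$ of probes, let $\|z\|_F=\max_{f\in F}|z_f|$, and let $\mathrm{dist}_F$ be the associated distance.

For each $k$ and each $\mu\in\Upsilon_k$, consider the space $\{v^\top\mu:v\in\mathbb R^d\}$ with the $\ell_1$ norm. Take a $\frac12$-net of its unit sphere with at most $5^d$ points, and form the probe $(k,\mathrm{sign}\,q)$ for each net point $q$. Call the resulting set $F_0$, so that $|F_0|\le K|\Upsilon|5^d$.

**Subroutines.**

- **Estimate**$(x,F,u)$ queries each task occurring in $F$ at $x$ a total of $\lceil2(\log(2|F|)+\iota)/u^2\rceil$ times. It returns the empirical values of the probes. By Hoeffding's inequality, the error in $\|\cdot\|_F$ exceeds $u$ with probability at most $e^{-\iota}$.

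- **Test**$(\nu,\mathrm{err},\tau)$ takes a distribution $\nu$ and a $[0,2]$-valued function $\mathrm{err}$. For each scale $u\in\{1,\frac12,\frac14,\dots\}$ with $u\ge\sqrt\tau$, it draws $\lceil\iota u^2/\tau\rceil$ pairs from $\nu$ and estimates $\mathrm{err}$ at each to within $u/4$. It *flags* a pair if the estimate exceeds $3u/4$.

- **Anchors**$(F,\mathcal N,\tau)$ takes a list $\mathcal N$ of distributions and starts with one arbitrary pair in $C$. Whenever a pair $c$ enters $C$, it stores $\hat G(c)=\mathrm{Estimate}(c,F,\sqrt\tau/(8D))$. Define
$$
\mathrm{err}_C(x)=\min_{t\in[-1,1]^C}\Big\|G(x)-\sum_{c}t_cG(c)\Big\|_F .
$$
The stored vectors and $\mathrm{Estimate}(x,F,u/8)$ determine this to within $u/4$. The routine runs $\mathrm{Test}(\nu,\mathrm{err}_C,\tau)$ for every $\nu\in\mathcal N$ and adds one flagged pair to $C$. It repeats until nothing is flagged or $|C|=D$. It returns $C$, $\hat G$, and a nonempty set $F'\subseteq F$ of at most $D$ probes such that
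$$
\|w\|_F\le D\|w\|_{F'}\quad\text{for all } w\in W:=\mathrm{span}\{\hat G(c):c\in C\}. \tag{5}
$$

- **Boost**$(f,\nu_1,\dots,\nu_K)$ starts with weights $p_j=1$ and runs $R=26\iota+1$ rounds. In round $r$, it fits an estimate $\hat g_r$ of $G_f$ by least squares on fresh samples from $\sum_jp_j\nu_j/\sum_jp_j$. Appendix B.3 gives the class and sample size. It then doubles each $p_j$ for which $\mathrm{Test}(\nu_j,|\hat g_r-G_f|,\eta)$ raises a flag. It returns the point-wise median of $\hat g_1,\dots,\hat g_R$.

**Algorithm 1 (AnchorTransfer).**

*Pre-training phase.* Let $\nu_{j;0}=d_0\times\mathrm{Unif}[A]$ for all $j$. For $h=0,\dots,H-1$:

1. If $1/\lambda<A\bar\alpha K$, let $\rho$ be the step-$h$ occupancy of $\pi_1$ in source 1, and let $F$ be the probe set returned by $\mathrm{Anchors}(F_0,\{\rho\},\lambda\gamma^2)$. Otherwise let $F=F_0$.
2. Let $(C_h,\hat G,F')=\mathrm{Anchors}(F,\{\nu_{j;h}\}_{j\in[K]},\eta)$.
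3. Let $\hat g_f=\mathrm{Boost}(f,\nu_{1;h},\dots,\nu_{K;h})$ for each $f\in F'$, and define
$$
t_h(x)\in\arg\min_{t\in[-1,1]^{C_h}}\Big\|\hat g(x)-\sum_ct_c\hat G(c)\Big\|_{F'} .
$$
4. Define $\nu_{j;h+1}$ by drawing $c\sim\mathrm{Unif}(C_h)$, then $s\sim P_{j;h}(\cdot\mid c)$, then $a\sim\mathrm{Unif}[A]$.

*Deployment phase.* Run weighted LSVI-UCB (Appendix C) with the features $\hat\phi_h=t_h/\sqrt D$, padded with zeros to dimension $D$.

When coverage is good, step 1 leaves at most $D$ simulators to be probed. Only $O(DK)$ pairs of tasks are then cross-sampled at each step. Otherwise step 2 uses all $K^2$ pairs.

### 4.2 Main Result

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, Algorithm 1 makes $\lesssim N(\varepsilon)$ queries. With probability at least $1-\delta$, it has $\mathrm{Regret}(T)\lesssim\sqrt T+\varepsilon T$.*

**Corollary 2 (Minimax budget).** *Let $d=2$ and $H=3$, let $K,A,m,L,\bar\alpha,\lambda$ be as in Section 3.1, and let $|\Phi|=K(A\bar\alpha)^m$ and $|\Upsilon|=2^L$. Suppose that*

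$$
\mathrm{polylog}(KA\bar\alpha T)\,\sqrt T\;\le\;\mathcal R\;\le\;\min\big\{T/32,\;\sqrt{mAT}/256\big\}.
$$

*Then the least budget that guarantees expected regret at most $\mathcal R$ on every instance with these parameters is $N(\mathcal R/T)$, up to a factor $\mathrm{polylog}(KA\bar\alpha T)$.*

*Proof.* Apply Theorem 1 with $\varepsilon=16\mathcal R/T$. Apply Theorem 2 with $\delta=1/(2T)$ and $\varepsilon=\mathcal R/(T\,\mathrm{polylog}(KA\bar\alpha T))$. ∎

The range of $\mathcal R$ runs from the regret guaranteed with known features up to the regret that Theorem 1 forces when there are no source data.

### 4.3 Proof Sketch

The first lemma controls the error in the sources. Its budget separates the two classes: $\Upsilon$ is paid for only in Anchors, and $\Phi$ only in Boost.

**Lemma 4 (Source error).** *Pre-training makes $\lesssim N(\varepsilon)$ queries. With probability at least $1-\delta/2$, for each $h$ there is a function $\zeta_h\ge0$ with $\max_j\mathbb E_{\nu_{j;h}}\zeta_h^2\lesssim\eta$ such that, for all $x$,*

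$$
\max_{k\in[K]}\Big\|P_{k;h}(\cdot\mid x)-\sum_{c\in C_h}t_{h,c}(x)P_{k;h}(\cdot\mid c)\Big\|_1\lesssim\gamma+\zeta_h(x).
$$

Next, apart from a small mass, every target occupancy is dominated by a combination of the $\nu_{j;h}$ with total weight at most $AD\bar\alpha$. This explains the choice of $\eta$ and gives the following bound.

**Lemma 5 (Target error).** *Let $\xi_h(x)=\|P_{\mathrm{tar};h}(\cdot\mid x)-\sum_ct_{h,c}(x)P_{\mathrm{tar};h}(\cdot\mid c)\|_1$. On the event of Lemma 4, $\sup_\pi\mathbb E_{\pi,P_{\rm tar}}\xi_h(x_h)\le\varepsilon_1$ for every $h$, where $\varepsilon_1\lesssim\varepsilon$ is known.*

**Lemma 6 (Deployment).** *Given the conclusion of Lemma 5, weighted LSVI-UCB has regret $\lesssim\sqrt T+\varepsilon_1T$ with probability at least $1-\delta/2$.*

These lemmas are proved in Appendices B and C. Together they give Theorem 2.

## 5 Conclusion

We have determined the source budget of representational transfer as a function of $A,K,\bar\alpha,\lambda,|\Phi|,|\Upsilon|$ and $\varepsilon$. The cubic dependence on the coefficients in RepTransfer is necessary, and so is its use of an emission class. Coverage affects only the emission term, where it can reduce the dependence on the number of tasks from quadratic to linear.

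We have not optimized the dependence on $d$ and $H$. Algorithm 1 enumerates $\Upsilon$, so it is not computationally efficient. The hard instances use signed, state-dependent coefficients, and the rates for narrower models such as convex mixtures or Block MDPs may be smaller.

# Appendices

## A Proofs of the Lower Bounds

Transcripts include the learner's internal randomness. The source kernels at steps 0 and 2 are the same in all instances. For a balanced sign function $\chi$ and $0\le v\le1/2$, we use

$$
\mathrm{KL}\big(U\,\|\,(1+v\chi)U\big)=-\tfrac12\log(1-v^2)\le v^2. \tag{6}
$$

**Proof of Lemma 1.** Fix $(j^\star,k^\star,\sigma)$. Let $n_i$ count the step-1 queries at contexts in $\{j^\star\}\times\{i\}\times[B]$, and put $\tau=16n/m$. Since $\sum_in_i\le n$,

$$
\frac1m\sum_i\Pr(n_i>\tau)\le\frac1{16}. \tag{7}
$$

Fix $i$. Truncate the learner so that it stops pre-training just before a query that would make $n_i>\tau$, and in that case plays action 1 forever. Writing $\mathbb E'$ for expectation under the truncated learner, we have $\mathbb EZ_i\le\mathbb E'Z_i+\Pr(n_i>\tau)$.

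Now run the truncated learner in a reference environment in which $b_1(s^{(i)},a_i)$ is changed to 0, in both the sources and the target. There the pre-training transcript is independent of $(z_i,a_i)$, and the full transcript is independent of $a_i$. Averaging over the prior, we get three facts about the reference environment:

- the mean of $Z_i$ is $1/A$;
- the mean number of step-1 source queries at the $i$-th marked pair is at most $\tau/(AB)$;
- the mean number of target visits to that pair is $T/(mA)$.

By the chain rule and (6), the KL divergence from the reference law to the true law has prior average at most

$$
\frac{\gamma^2\tau}{AB}+\frac{\varepsilon^2T}{mA}\le\frac1{256}+\frac1{256}.
$$

Pinsker's and Jensen's inequalities give $\mathbb E'Z_i\le1/A+1/16$. Averaging over $i$ and using (7), we obtain $\mathbb EZ\le\frac12+\frac1{16}+\frac1{16}$. ∎

Call a source oracle *blind* if its answers do not depend on $(\mathbf z,\mathbf a)$. For fixed $(j^\star,k^\star,\sigma)$, a learner can simulate a blind oracle without making any queries. Lemma 1 with $n=0$ therefore gives the following.

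**Fact 1.** *A learner that pre-trains on a blind oracle and is deployed in the true target has $\mathbb EZ\le5/8$.*

**Proof of Lemma 2.** Consider the oracle obtained by setting $b_1=0$ at all contexts. It is blind, and it does not depend on $j^\star$ either. Any fixed context-action pair is marked with prior probability $1/(JAB)$. By (6), the KL divergence from this oracle's transcript law to the true pre-training law has prior average at most $\gamma^2n/(JAB)\le1/32$. The average total variation distance is then at most $1/8$.

For a fixed instance, deployment applies the same Markov kernel to either transcript. Fact 1 gives $\mathbb EZ\le5/8+1/8$. ∎

**Proof of Lemma 3.** We may assume that the learner makes exactly $n$ queries. Let $\mathbb P_0$ be the law of the pre-training transcript when every step-1 query is answered from $U$. This law depends on none of the hidden parameters.

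Fix $\vartheta=(j^\star,k^\star,\mathbf z,\mathbf a)$. If the $t$-th query has the form $(k^\star,1,x)$, put $\omega_t=b_1(x)^2$ and let $y_t$ be the $y$-coordinate of its answer. Otherwise put $\omega_t=0$. Define

$$
M_t=\sum_{t'\le t}\omega_{t'},\qquad M^\star=\frac{L\ln2}{256\gamma^2},\qquad v_t=\gamma\sqrt{\omega_t}\;\mathbf 1\{M_t\le M^\star\},
$$

$$
\ell_\sigma=\prod_{t:\,v_t>0}\big(1+v_t\chi_\sigma(y_t)\big),\qquad \bar\ell=\frac1{2^L-1}\sum_{\sigma\ne0}\ell_\sigma .
$$

Each $v_t$ is determined before the $t$-th answer, and $\sum_tv_t^2\le\gamma^2M^\star$. On the event $\{M_n\le M^\star\}$, $\ell_\sigma$ is the likelihood ratio of the instance $(\vartheta,\sigma)$ with respect to $\mathbb P_0$.

*The mixture over $\sigma$ is close to $\mathbb P_0$.* Let $\sigma,\sigma'$ be nonzero. Under $\mathbb P_0$, conditionally on the past, $1+v_t\chi_\sigma(y_t)$ has mean 1. The product $(1+v_t\chi_\sigma(y_t))(1+v_t\chi_{\sigma'}(y_t))$ has mean $1+v_t^2\mathbf 1\{\sigma=\sigma'\}$.

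Hence $\mathbb E_0\ell_\sigma=1$, and $\mathbb E_0[\ell_\sigma\ell_{\sigma'}]=1$ for $\sigma\ne\sigma'$. Also $\ell_\sigma^2/\prod_t(1+v_t^2)$ is the final value of a martingale with mean one. Therefore $\mathbb E_0\ell_\sigma^2\le e^{\gamma^2M^\star}=2^{L/256}$. It follows that

$$
\mathbb E_0(\bar\ell-1)^2\le\frac{2^{L/256}-1}{2^L-1}\le\frac1{256},
$$

where the last step uses the convexity of $u\mapsto2^u-1$. In particular, $\mathbb E_0|\bar\ell-1|\le1/16$.

*Few queries are informative.* For a fixed query, the prior mean of $\omega_t$ is at most $8\lambda/J$ at the beacon, at most $1/(J^2AB)$ at a context, and zero elsewhere. Under $\mathbb P_0$ the queries are independent of $\vartheta$. Markov's inequality and the bound on $n$ give

$$
\mathbb E_\vartheta\,\mathbb P_0(M_n>M^\star)\le\frac{n}{JM^\star}\max\Big\{8\lambda,\frac1{JAB}\Big\}\le\frac1{16}.
$$

*Conclusion.* Let $\Psi_\vartheta\in[0,1]$ be the conditional mean of $1-Z$ given the pre-training transcript. The target does not depend on $\sigma$, so neither does the function $\Psi_\vartheta$. Thus

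$$
\mathbb E[1-Z\mid\vartheta]\ge\mathbb E_0\big[\bar\ell\,\Psi_\vartheta\mathbf 1\{M_n\le M^\star\}\big]\ge\mathbb E_0\Psi_\vartheta-\mathbb P_0(M_n>M^\star)-\mathbb E_0|\bar\ell-1| .
$$

Fact 1 gives $\mathbb E_\vartheta\mathbb E_0\Psi_\vartheta\ge3/8$. Hence $\mathbb E[1-Z]\ge\frac38-\frac1{16}-\frac1{16}=\frac14$. ∎

**Proof of Corollary 1.** For part 1, let $r=\lfloor K/2\rfloor\ge K/3$. Take the two-source family with $\bar\alpha=r\alpha_{\max}\ge3$, whose feature class has size $(AB)^m$. Replace each source by $r$ copies and divide its coefficients equally among them. If $K$ is odd, add one more copy with zero coefficients. Every coefficient is now bounded by $\alpha_{\max}$, and a query to a copy is a query to the original. Theorem 1 applies.

For part 2, let $L\to\infty$. None of the listed parameters changes, and the right side of (3) tends to infinity.

For part 3, note that episodes in source $k^\star$ never visit a context, while the other sources answer every step-1 query from $U$. Online access is therefore blind, and Fact 1 and (4) apply. ∎

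## B Proofs for the Pre-training Phase

### B.1 Two facts about probes

For any finite linear combination,

$$
\max_k\Big\|\sum_it_iP_k(\cdot\mid x_i)\Big\|_1\le2\Big\|\sum_it_iG(x_i)\Big\|_{F_0}. \tag{8}
$$

Indeed, the signed measure on the left has the form $v^\top\mu_k^\star$. If it is nonzero, normalize it to a unit vector $q'$ and take a net point $q$ with $\|q-q'\|_1\le\frac12$. Then $\langle\mathrm{sign}\,q,q'\rangle\ge\frac12$, which gives (8).

Next, a set $F'$ satisfying (5) exists. Write a basis of $W$ as the columns of a matrix with rows indexed by $F$. Choose $\dim W\le D$ rows whose determinant has maximal absolute value. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. If $W=\{0\}$, any single probe works.

Comparing $z$ with its nearest point in $W$ turns (5) into

$$
\|z\|_F\le D\|z\|_{F'}+(D+1)\,\mathrm{dist}_F(z,W)\qquad\text{for all } z\in\mathbb R^F. \tag{9}
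$$

### B.2 Test and Anchors

Every tolerance $\tau$ used by the algorithm lies in $[\eta/K,1]$, so each Test has at most $\iota$ scales. Call a run *good* if the following three conditions hold.

- **(G1)** Every call to Estimate attains its stated accuracy.
- **(G2)** In every Test, at every scale $u$ with $\nu(\mathrm{err}>u)>\tau/u^2$, some drawn pair has $\mathrm{err}>u$.
- **(G3)** Every call to Boost ends with total weight at most $Ke^\iota(1.1)^R$.

Each individual event in (G1) and (G2) fails with conditional probability at most $e^{-\iota}$. Appendix B.3 shows the same for (G3). The number of these events is bounded by a fixed polynomial in $d,H,K,\iota$ and $1/\eta$. For large $C_0$, the run is therefore good with probability at least $1-\delta/2$. Likewise, the calls to Estimate within any one Test are all accurate with conditional probability at least $19/20$.

**Claim 1.** *In a good run, a pair flagged at scale $u$ has $\mathrm{err}>u/2$. If a Test raises no flag, then $\mathbb E_\nu\mathrm{err}^2\le8\iota\tau$.*

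*Proof.* The first statement follows from (G1). Also by (G1), a pair drawn at scale $u$ with $\mathrm{err}>u$ is flagged. So if there is no flag, (G2) gives $\nu(\mathrm{err}>u)\le\tau/u^2$ at every scale. The smallest scale is less than $2\sqrt\tau$, so

$$
\mathrm{err}^2\le4\tau+\sum_u4u^2\mathbf 1\{\mathrm{err}>u\}.
$$

Taking expectations proves the second statement. ∎

**Claim 2.** *Suppose $F$ involves $\kappa$ distinct tasks. Then $\mathrm{Anchors}(F,\mathcal N,\tau)$ makes $\lesssim|\mathcal N|\,\kappa\log(2|F|)/\tau$ queries. In a good run, it ends with $\mathbb E_\nu\mathrm{err}_C^2\le8\iota\tau$ for every $\nu\in\mathcal N$.*

*Proof.* At scale $u$, a Test draws at most $2\iota u^2/\tau$ pairs. Each costs at most $H$ queries to draw and $\lesssim\kappa\log(2|F|)/u^2$ queries to evaluate. There are at most $D|\mathcal N|$ Tests. Each of the at most $D$ stored vectors costs $\lesssim\kappa\log(2|F|)/\tau$. This proves the query bound.

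Let $c_1,\dots,c_q$ be the flagged pairs added to $C$, in order. The difference of two distinct subset sums of $G(c_1),\dots,G(c_q)$ has the form $\pm\big(G(c_i)-\sum_{l<i}t_lG(c_l)\big)$ with $t_l\in\{-1,0,1\}$. By Claim 1, its norm exceeds $\sqrt\tau/2$.

All $2^q$ subset sums lie in a ball of radius $q$ in a normed space of dimension at most $d$. The volume bound on packings gives

$$
2^q\le(1+4q/\sqrt\tau)^d .
$$

Thus $q=O(d\log(2d/\tau))$, which is at most $D-2$ for large $C_0$. So the routine stops because nothing is flagged, and Claim 1 applies. ∎

### B.3 Boost

We use the following standard bound (Györfi et al., 2002, Theorem 7.1). Let $\mathcal G$ be a finite class of $[-1,1]$-valued functions, and let the labels lie in $[-1,1]$ with regression function $g^\star$. Least squares on $n_0$ i.i.d. samples with input distribution $\nu$ satisfies

$$
\mathbb E\|\hat g-g^\star\|_{L^2(\nu)}^2\le2\min_{g\in\mathcal G}\|g-g^\star\|^2_{L^2(\nu)}+O\big(\log(2|\mathcal G|)/n_0\big).
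$$

For the probe $f=(k,g)$, the label of $x$ is $g(s')$ with $s'\sim P_k(\cdot\mid x)$. Let $\mathcal G$ consist of the functions $\phi^\top\theta$ clipped to $[-1,1]$. Here $\phi\in\Phi_h$, and $\theta$ ranges over a minimal $\sqrt\eta/(30\iota)$-net of the ball of radius $2\sqrt d$. Then a sample size $n_0\lesssim\log|\Phi|/\eta$ makes the expected squared error at most $\eta/(160\iota^2)$. Boost uses this $n_0$.

**Claim 3.** *Boost makes $\lesssim(\log|\Phi|+K)/\eta$ queries and violates (G3) with probability at most $e^{-\iota}$. In a good run, $\mathbb E_{\nu_j}(\hat g_f-G_f)^2\le32\iota\eta$ for all $j$.*

*Proof.* Each round uses one regression and $K$ Tests with a single probe. This gives the query bound.

Fix $\hat g_r$ and let $\mathrm{err}=|\hat g_r-G_f|$. By Markov's inequality, the expected number of pairs drawn from $\nu_j$ at scale $u$ with $\mathrm{err}>u/2$ is at most $8\iota\,\mathbb E_{\nu_j}\mathrm{err}^2/\eta$. A flag requires either such a pair or an inaccurate estimate. So $p_j$ is doubled with probability at most

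$$
8\iota^2\,\mathbb E_{\nu_j}\mathrm{err}^2/\eta+1/20 .
$$

Average over $j$ with the current weights, and then over $\hat g_r$. The total weight grows in conditional expectation by a factor of at most $1+\frac1{20}+\frac1{20}=1.1$. Markov's inequality gives the statement about (G3).

Under (G3), each $p_j$ is doubled at most $2\iota/\ln2+R\log_21.1\le R/4$ times. Fix $j$ and $x$. Since $\hat g_f$ is the median, at least $R/2$ rounds have $|\hat g_r(x)-G_f(x)|\ge|\hat g_f(x)-G_f(x)|$. At least $R/4$ of these rounds raised no flag for $j$. Therefore, point-wise,

$$
(\hat g_f-G_f)^2\le\frac4R\sum_{r:\ \text{no flag for }j}(\hat g_r-G_f)^2 .
$$

Integrate against $\nu_j$ and apply Claim 1. ∎

### B.4 Proof of Lemma 4

*Queries.* Step 3 costs $\lesssim(\log|\Phi|+K)/\eta$ by Claim 3. If $1/\lambda\ge A\bar\alpha K$, step 1 is free and step 2 costs $\lesssim K^2\log|\Upsilon|/\eta$ by Claim 2. Otherwise step 1 costs $\lesssim K\log|\Upsilon|/(\lambda\gamma^2)$ and leaves $|F|\le D$, so step 2 costs $\lesssim K/\eta$. In both cases the total is $\lesssim N(\varepsilon)$.

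*Error on $F$.* Assume that the run is good, and let $C$ and $W$ come from step 2. Put

$$
\Delta(x)=\|\hat g(x)-G(x)\|_{F'},\qquad \zeta(x)=\Delta(x)+\mathrm{err}_C(x)+\sqrt\eta .
$$

Claims 2 and 3 give $\mathbb E_{\nu_j}\zeta^2\lesssim\eta$ for all $j$.

Let $\hat z=G(x)-\sum_ct_c(x)\hat G(c)$. By (G1) and the definition of $t(x)$,

$$
\|\hat z\|_{F'}\le2\Delta(x)+\mathrm{err}_C(x)+\sqrt\eta,\qquad \mathrm{dist}_F(\hat z,W)\le\mathrm{err}_C(x)+\sqrt\eta .
$$

By (9) and (G1), the vector $z(x)=G(x)-\sum_ct_c(x)G(c)$ satisfies

$$
\|z(x)\|_F\le(2D+2)\,\zeta(x). \tag{10}
$$

If $1/\lambda\ge A\bar\alpha K$, then $F=F_0$, and (8) finishes the proof.

*From $F$ to $F_0$.* Otherwise, let $W_0\subseteq\mathbb R^{F_0}$ be the span produced in step 1. Write $G=\Theta\phi^\star$ on $F_0$, and define the seminorm $p(v)=\mathrm{dist}_{F_0}(\Theta v,W_0)$ on $\mathbb R^d$. Claim 2 and (G1) give $\mathbb E_\rho\,p(\phi^\star)^2\lesssim\lambda\gamma^2$.

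Fix any pair $x_0$. By Hahn–Banach, there is $\ell\in\mathbb R^d$ with $\ell^\top\phi^\star(x_0)=p(\phi^\star(x_0))$ and $|\ell^\top v|\le p(v)$ for all $v$. Assumption 3 gives

$$
\lambda\|\ell\|_2^2\le\mathbb E_\rho(\ell^\top\phi^\star)^2\lesssim\lambda\gamma^2 .
$$

Hence $\mathrm{dist}_{F_0}(G(x_0),W_0)\le\|\ell\|_2\lesssim\gamma$ for *every* $x_0$.

The vector $z(x)$ is a combination of at most $D+1$ vectors $G(x_0)$ with coefficients in $[-1,1]$. So $\mathrm{dist}_{F_0}(z(x),W_0)\lesssim\gamma$. Applying (9) to the call in step 1, and then (10), gives $\|z(x)\|_{F_0}\lesssim\zeta(x)+\gamma$. Now use (8). ∎

### B.5 Proof of Lemma 5

Fix a policy $\pi$, and let $d_h^\pi$ be its state-action occupancy in the target. Define the measures

$$
\Gamma_0=A\nu_{1;0},\qquad \Gamma_{h+1}=AD\sum_j\|\alpha_{j;h}\|_\infty\,\nu_{j;h+1}.
$$

Each $\Gamma_h$ is a nonnegative combination of the $\nu_{j;h}$ with total weight at most $AD\bar\alpha$. Let $d_h^-=\min\{d_h^\pi,\Gamma_h\}$ point-wise, and let $o_h$ be the mass of $d_h^\pi-d_h^-$. Then $o_0=0$.

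Define $E_x=P_{\mathrm{tar};h}(\cdot\mid x)-\sum_ct_{h,c}(x)P_{\mathrm{tar};h}(\cdot\mid c)$, so that $\xi_h(x)=\|E_x\|_1$. By Assumption 2,

$$
E_x(s')=\sum_k\alpha_{k;h}(s')\Big[P_{k;h}(s'\mid x)-\sum_ct_{h,c}(x)P_{k;h}(s'\mid c)\Big].
$$

Lemma 4 gives $\xi_h\lesssim\bar\alpha(\gamma+\zeta_h)$. The measure $d_h^-$ has mass at most one and is dominated by $\Gamma_h$. By Cauchy–Schwarz,

$$
\sum_xd_h^-(x)\xi_h(x)\lesssim\bar\alpha\Big(\gamma+\sqrt{\textstyle\sum_x\Gamma_h(x)\zeta_h(x)^2}\Big)\lesssim\bar\alpha\big(\gamma+\sqrt{A\bar\alpha\eta}\big)=2\varepsilon .
$$

Let $\varepsilon'\lesssim\varepsilon$ denote this bound. It does not depend on $h$ or $\pi$.

Since $|t_{h,c}|\le1$, Assumption 2 also gives

$$
P_{\mathrm{tar};h}(s'\mid x)\le\sum_{c\in C_h}P_{\mathrm{tar};h}(s'\mid c)+|E_x(s')|\le\sum_j\|\alpha_{j;h}\|_\infty\sum_{c\in C_h}P_{j;h}(s'\mid c)+|E_x(s')| .
$$

The double sum is at most $\Gamma_{h+1}(s',a')$ for every $a'$. Split $d_h^\pi$ into $d_h^-$ and the remainder, and push both forward one step. This shows that $d^\pi_{h+1}$ is at most $\Gamma_{h+1}$ plus a nonnegative measure of mass at most $\varepsilon'+o_h$. Hence $o_h\le h\varepsilon'$ for all $h$.

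Finally, $\xi_h\le D+1$ everywhere, so $\mathbb E_\pi\xi_h\le\varepsilon'+(D+1)H\varepsilon'=:\varepsilon_1$. ∎

## C Proof for the Deployment Phase

Write $P_hV(x)$ for the mean of $V$ under $P_{\mathrm{tar};h}(\cdot\mid x)$. For $V:\mathcal S\to[0,H]$, let $\theta_h(V)=\sqrt D\,(P_hV(c))_{c\in C_h}$, padded with zeros. Then

$$
\|\hat\phi_h(x)\|_2\le1,\qquad\|\theta_h(V)\|_2\le HD,\qquad|P_hV(x)-\hat\phi_h(x)^\top\theta_h(V)|\le H\xi_h(x). \tag{11}
$$

**Weighted LSVI-UCB.** Let $\Xi=2\varepsilon_1T+(D+1)\iota$ and $\beta=HD\iota$. Fix $h$. Let $(x_i,s_i')$ be the step-$h$ transition in episode $i$, and write $\phi_i=\hat\phi_h(x_i)$. Define

$$
\Lambda_t=I+\sum_{i<t}w_i\phi_i\phi_i^\top,\qquad u_i=\|\phi_i\|_{\Lambda_i^{-1}},\qquad w_i=\min\{1,1/(\Xi u_i)\}.
$$

In episode $t$, start from $\hat V_H=0$ and compute, for $h=H-1,\dots,0$,

$$
\hat\theta_h=\Lambda_t^{-1}\sum_{i<t}w_i\phi_i\hat V_{h+1}(s_i'),\qquad \hat Q_h=\mathrm{clip}_{[0,H-h]}\big(r_h+\hat\phi_h^\top\hat\theta_h+\beta\|\hat\phi_h\|_{\Lambda_t^{-1}}\big),
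$$

and $\hat V_h=\max_a\hat Q_h$. Play the greedy policy.

**Proof of Lemma 6.** For adapted variables $X_t\in[0,M]$, the exponential moment method shows that each of the following holds with probability at least $1-e^{-\iota}$:

$$
\sum_tX_t\le2\sum_t\mathbb E_{t-1}X_t+M\iota,\qquad \sum_t\mathbb E_{t-1}X_t\le2\sum_tX_t+2M\iota. \tag{12}
$$

The first inequality gives $\sum_{i\le T}\xi_h(x_i)\le\Xi$.

*Confidence bound.* With $V=\hat V_{h+1}$ and $\theta=\theta_h(V)$, we have

$$
\Lambda_t(\hat\theta_h-\theta)=-\theta+\sum_{i<t}w_i\phi_i\big(P_hV(x_i)-\phi_i^\top\theta\big)+\sum_{i<t}w_i\phi_i\big(V(s_i')-P_hV(x_i)\big).
$$

In the $\Lambda_t^{-1}$ norm, the first term is at most $HD$. By (11), the second is at most $H\sum_iw_iu_i\xi_h(x_i)\le H$.

For the third term we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $v_i\in\mathbb R^D$ of norm at most one and martingale differences $|e_i|\le H$, it gives, with probability at least $1-\delta'$ and for all $t\le T$,

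$$
\Big\|\sum_{i<t}v_ie_i\Big\|^2_{(I+\sum_{i<t}v_iv_i^\top)^{-1}}\le H^2\big(D\log(1+T)+2\log(1/\delta')\big).
$$

For a fixed $V$, apply this with $v_i=\sqrt{w_i}\phi_i$ and $e_i=\sqrt{w_i}(V(s_i')-P_hV(x_i))$, conditioning on the history through $x_i$.

The function $\hat V_{h+1}$ is determined by a vector of norm at most $HT$ and a matrix $\beta^2\Lambda^{-1}\preceq\beta^2I$. In sup norm, it is 1-Lipschitz in the vector and $\frac12$-Hölder in the matrix. These functions therefore have a $1/T$-net whose size has logarithm $O(D^2\iota)$. Passing to a net point changes the third term by at most 2. A union bound shows that the third term is $O(HD\sqrt\iota)$ with probability at least $1-e^{-\iota}$.

For large $C_0$, we conclude that $\|\hat\theta_h-\theta\|_{\Lambda_t}\le\beta$. Since $r_h+P_h\hat V_{h+1}\in[0,H-h]$, it follows from (11) that

$$
-H\xi_h\le\hat Q_h-r_h-P_h\hat V_{h+1}\le2\beta\|\hat\phi_h\|_{\Lambda_t^{-1}}+H\xi_h .
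$$

*Regret.* Telescope the left inequality along the optimal policy, using $\hat V_h\ge\hat Q_h$. Telescope the right inequality along the greedy policy $\pi^t$. By Lemma 5,

$$
V^\star_{\rm tar}-V^{\pi^t}_{\rm tar}\le2H^2\varepsilon_1+2\beta\sum_h\mathbb E_{\pi^t}\|\hat\phi_h(x_h)\|_{\Lambda_t^{-1}} .
$$

For each $h$, the identity $\det\Lambda_{t+1}=(1+w_tu_t^2)\det\Lambda_t$ gives $\sum_tw_tu_t^2\le2D\log(1+T)\le2D\iota$. The episodes with $w_t=1$ thus contribute at most $\sqrt{2D\iota T}$ to $\sum_tu_t$. In the other episodes $u_t=\Xi w_tu_t^2$, so they contribute at most $2D\iota\Xi$. The second inequality in (12) now yields

$$
\mathrm{Regret}(T)\le2H^2\varepsilon_1T+4\beta H\big(\sqrt{2D\iota T}+2D\iota\Xi+\iota\big)\lesssim\sqrt T+\varepsilon_1T .
$$

The total failure probability is at most $3He^{-\iota}\le\delta/2$. ∎
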